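\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Dz}{\mathfrak{D}_0}

\title[Sharp ISS gains from the principal eigenvalue]{Sharp input-to-state stability gains from the principal eigenvalue for reaction--diffusion equations on mean convex domains}
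\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Optimal input-to-state stability (ISS) gains for boundary controlled parabolic equations are known mainly on intervals, and it was recently proposed to obtain gains on other domains as limits of finite-dimensional approximations. We show that on a large class of domains a lower bound for one eigenvalue is enough. Consider $\dot x=\Delta x+cx$ on a bounded Lipschitz domain $\Omega$ with Dirichlet or Robin input in $L^\infty(0,\infty;L^2(\partial\Omega))$ and state in $L^2(\Omega)$. Let $\omega$ be the principal eigenvalue of $-\Delta$ and $0\le c<\omega$. If $\Omega$ is mean convex, then the optimal ISS gain $\gamma_*$ is at most that of the interval with the same $\omega$. This bound is explicit and sharp in every dimension. It extends to error estimates for bounded solutions of semilinear equations with $f'\le c$ and, with a weighted interval, to domains with a uniform exterior ball condition. For the Dirichlet heat equation on convex domains of any dimension we obtain $1/7\le\gamma_*^2\sqrt\omega\le\pi/2$.
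\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An input-to-state stability (ISS) estimate \cite{Son89} turns a bound on a disturbance into a bound on the state, and it is of quantitative use only if its constants are known. For parabolic equations with boundary inputs, the existence of such estimates is well understood \cite{JacNPS18,MirKK19,Sch20}, whereas optimal constants are available mainly in one space dimension \cite{KarK16}. Hillebrecht and Unger \cite{HilU26} recently obtained gains for analytic control systems from limits of quantities computed on finite-dimensional approximations. These are the growth bound of the semigroup, a resolvent bound, and a fractional norm of the control operator. This manuscript shows that, for reaction--diffusion equations on mean convex domains, the decay rate alone suffices, and it identifies the best bound that the decay rate can give.

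Specifically, let $\Omega\subseteq\R^d$ be a bounded Lipschitz domain with outer normal $\nu$, and consider
\begin{equation}\label{eq:bcs}
\left\{\quad\begin{aligned}
\dot x&=\Delta x+cx &&\text{in }(0,\infty)\times\Omega,\\
x+\eps\,\partial_\nu x&=u&&\text{on }(0,\infty)\times\partial\Omega,\\
x(0)&=x_0,
\end{aligned}\right.
\end{equation}
with state space $X=L^2(\Omega)$ and input space $U=L^2(\partial\Omega)$. The input is of Dirichlet type if $\eps=0$ and of Robin type if $\eps>0$. Let $\omega$ be the principal eigenvalue of $-\Delta$ with the homogeneous boundary condition. For $c<\omega$ we ask for the smallest constant $\gamma_*$ in
\begin{equation}\label{eq:iss}
\|x(t)\|_X\le \e^{-(\omega-c)t}\|x_0\|_X+\gamma_*\|u\|_{L^\infty(0,t;U)},\qquad t\ge0.
\end{equation}

The question arises in a posteriori error bounds for physics-informed neural networks (PINNs) \cite{HilU25}, where $u$ is the boundary residual of the network. As pointed out in \cite{HilU26}, these bounds are hard to apply beyond simple geometries because no valid gain is at hand. Moreover, a certificate needs a number that is guaranteed after finitely many operations, and PINNs are often used in dimensions in which the domain cannot be meshed.

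The manuscript contributes three results.
\begin{enumerate}
\item Suppose that the distance $\delta$ to $\partial\Omega$ satisfies $\Delta\delta\le\kappa(\delta)$, as it does under a uniform exterior ball condition, and that $0\le c<\omega$. Theorem~\ref{thm:main} bounds $\gamma_*$ by the steady-state gain of a one-dimensional system with drift $\kappa$ whose principal eigenvalue lies in $(c,\omega]$. For mean convex domains ($\kappa=0$) the bound is sharp for all $d$, $\eps$, and $c$; see Corollary~\ref{cor:sharp}.
\item The same bound holds if $c$ is replaced by any bounded potential $p(t,\xi)\le c$. This yields an explicit error estimate for bounded solutions of semilinear equations, in which no derivative of the boundary residual appears; see Corollary~\ref{cor:semilinear}.
\item For $\eps=c=0$ and convex $\Omega$, Theorem~\ref{thm:two-sided} gives, in every dimension,
\begin{equation}\label{eq:law}
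\frac{1}{7\sqrt\omega}\le\gamma_*^2\le\frac{\pi}{2\sqrt\omega}.
\end{equation}
Thus the decay rate determines the optimal gain up to a factor smaller than $3.32$. The best constant on the left lies between $1/7$ and $1/2$, and we do not determine it.
\end{enumerate}

The closest earlier results concern inputs that are constant in time. For $\eps=c=0$, the steady-state gain $\gamma_0$ is the norm of the harmonic extension from $U$ to $X$, and by Fichera's duality $\gamma_0^{-2}$ is the first biharmonic Steklov eigenvalue. Payne \cite{Pay70} bounded $\gamma_0^2$ by half the width of a convex domain. Raulot and Savo \cite{RauS15} bounded it by the inradius of a smooth mean convex domain, and also treated general curvature bounds. Kuttler and Sigillito \cite{KutS68} compared $\gamma_0$ with $\omega$ on star-shaped domains, with constants depending on the shape; see also \cite{HasS17}. Such bounds do not provide ISS gains, since $\gamma_0<\gamma_*$ already for the square (Remark~\ref{rem:square}). For the single input $u\equiv1$, the upper bound in \eqref{eq:law} reduces to P\'olya's inequality $\sqrt\omega\le\frac\pi2|\partial\Omega|/|\Omega|$; see \cite{Pol60,Bra20}.

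Weights depending on $\delta$ come from the method of interior parallels \cite{Pol60,PayW61}, which Savo \cite{Sav01} applied to the heat flow. The new step in the upper bound is a splitting of a time-dependent weight into one part controlled by the curvature and one part controlled by the eigenvalue, with no loss in the constant.

\subsection*{Organization of the manuscript}
Section~\ref{sec:prelim} fixes the setting and states two problems. They are solved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:examples} contains examples, including a guaranteed gain from a single discretization. Limitations are discussed in Section~\ref{sec:discussion}.

\subsection*{Notation}
All functions are real-valued. Norms and inner products without subscript are those of $L^2(\Omega)$. For $v\in H^1(\Omega)$, the norm of its trace is written as $\|v\|_U$. A prime denotes the derivative with respect to the one-dimensional variable $r$. Inside an integral over a subset of $\Omega$, a function of $r$ is evaluated at $r=\delta(\xi)$. If $\eps=0$, every term containing $\eps^{-1}$ is omitted.

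\section{Preliminaries and problem statements}\label{sec:prelim}

We first define solutions and gains. We then introduce the geometric hypothesis and the one-dimensional system that serves for comparison.

\subsection{Solutions and optimal gains}\label{subsec:gains}

Let $V\coloneqq H_0^1(\Omega)$ if $\eps=0$ and $V\coloneqq H^1(\Omega)$ if $\eps>0$. Then
\begin{equation}\label{eq:omega}
\omega=\min_{v\in V\setminus\{0\}}\frac{\|\nabla v\|^2+\eps^{-1}\|v\|_U^2}{\|v\|^2}>0.
\end{equation}

\begin{definition}
Let $p\in L^\infty((0,T)\times\Omega)$, $R\in L^2(0,T;X)$, and $u\in L^2(0,T;U)$. A \emph{weak solution} of $\dot x=\Delta x+px+R$ with input $u$ is a function $x\in C([0,T];X)\cap L^2(0,T;H^1(\Omega))$ such that
\[
\frac{\mathrm d}{\mathrm dt}\langle x,v\rangle=-\langle\nabla x,\nabla v\rangle+\langle px+R,v\rangle+\eps^{-1}\langle u-x,v\rangle_U
\]
in the sense of distributions for all $v\in V$. If $\eps=0$, we also require $x|_{\partial\Omega}=u$.
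\end{definition}

Let $w\in C^1([0,T];W^{1,\infty}(\Omega))$, with $w=0$ on $\partial\Omega$ if $\eps=0$. Multiplication by $w$ maps $H^1(\Omega)$ into $V$, and $\dot x\in L^2(0,T;V^*)$. Mollification in time therefore shows that $\langle wx,x\rangle$ is absolutely continuous and that, for $R=0$,
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\langle wx,x\rangle=\langle(\dot w+2pw)x,x\rangle-2\langle\nabla x,\nabla(wx)\rangle+2\eps^{-1}\langle u-x,wx\rangle_U .
\end{equation}

For rough inputs we use the semigroup formulation \cite{Sch20}. Let $c<\omega$, and let $\calA$ be the self-adjoint realization of $\Delta+c$. Its semigroup satisfies $\|\calS(t)\|=\e^{-(\omega-c)t}$. The index $-1$ indicates the extension to the extrapolation space $X_{-1}$. Let $\Dz g$ be the solution $h$ of $\Delta h+ch=0$ with $h+\eps\partial_\nu h=g$. The operator $\Dz$ is bounded from $H^{1/2}(\partial\Omega)$ to $H^1(\Omega)$ and from $U$ to $X$; for $\eps=0$ see \cite[Ch.~5]{Nec12}. With $\calB\coloneqq-\calA_{-1}\Dz$, the mild solution of \eqref{eq:bcs} is
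\[
x(t;x_0,u)=\calS(t)x_0+\int_0^t\calS_{-1}(t-s)\calB u(s)\dd s\in X_{-1}.
\]
We call $u$ \emph{regular} if $u\in C^2([0,T];H^{1/2}(\partial\Omega))$ and $u(0)=0$. In this case $x(t;0,u)=\Dz u(t)-\int_0^t\calS(t-s)\Dz\dot u(s)\dd s$ is a weak solution.

\begin{definition}
The \emph{optimal ISS gain} and the \emph{steady-state gain} of \eqref{eq:bcs} are
\[
\gamma_*\coloneqq\sup\big\{\|x(t;0,u)\| : t>0,\ \|u\|_{L^\infty(0,t;U)}\le1\big\},\qquad
\gamma_0\coloneqq\sup_{\|g\|_U=1}\|\Dz g\|.
\]
\end{definition}

By linearity, $\gamma_*$ is the smallest constant in \eqref{eq:iss}. A constant input $g$ produces the state $(I-\calS(t))\Dz g$, so $\gamma_0\le\gamma_*$.

\subsection{Distance function and curvature bounds}\label{subsec:distance}

The function $\delta(\xi)\coloneqq\operatorname{dist}(\xi,\partial\Omega)$ on $\Omega$ is Lipschitz, and $|\nabla\delta|=1$ almost everywhere. In particular, its level sets are null sets. The one-sided Minkowski content of a Lipschitz boundary is its surface measure \cite{AmbCV08}, that is,
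\begin{equation}\label{eq:minkowski}
\lim_{\eta\downarrow0}\frac1\eta\int_{\{\delta<\eta\}}f\dd\xi=\int_{\partial\Omega}f\dd S\qquad\text{for all }f\in C(\overline\Omega).
\end{equation}

\begin{definition}
A function $\kappa\in C^\infty([0,\infty))$ is a \emph{curvature bound} for $\Omega$ if $\Delta\delta\le\kappa(\delta)$ in $\Omega$ in the sense of distributions. We call $\Omega$ \emph{mean convex} if $\kappa=0$ is a curvature bound.
\end{definition}

Convex domains are mean convex because $\delta$ is concave. So are $C^2$ domains whose boundary has nonnegative mean curvature \cite{LewLL12}. If every boundary point is touched by an exterior ball of radius $R_0$, then
\begin{equation}\label{eq:exterior}
\kappa(r)=\frac{d-1}{R_0+r}
\end{equation}
is a curvature bound. Indeed, $\delta+R_0$ is then the distance to the set of centers of these balls. Hence $(\delta+R_0)^2-|\xi|^2$ is concave and $\Delta(\delta+R_0)^2\le2d$, which gives \eqref{eq:exterior} because $|\nabla\delta|=1$. This covers all $C^{1,1}$ domains.

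\begin{lemma}\label{lem:green}
Let $\kappa$ be a curvature bound, and let $m\colon[0,\infty)\to[0,\infty)$ be continuous and piecewise $C^1$. Then, for all $v\in H^1(\Omega)$,
\[
-\int_\Omega m\,\nabla\delta\cdot\nabla(v^2)\dd\xi\le\int_\Omega(m'+\kappa m)v^2\dd\xi+m(0)\|v\|_U^2 .
\]
\end{lemma}

\begin{proof}
By density, let $v\in C^1(\overline\Omega)$. Put $\zeta\coloneqq\min\{\delta/\eta,1\}$ and test $\Delta\delta\le\kappa(\delta)$ with the nonnegative function $\zeta\, m(\delta)v^2\in H_0^1(\Omega)$. This gives
\[
-\int_\Omega\zeta m\,\nabla\delta\cdot\nabla(v^2)\dd\xi\le\int_\Omega\zeta(m'+\kappa m)v^2\dd\xi+\frac1\eta\int_{\{\delta<\eta\}}mv^2\dd\xi .
\]
Let $\eta\downarrow0$ and use \eqref{eq:minkowski}.
\end{proof}

\subsection{The one-dimensional comparison system}\label{subsec:model}

Given $\kappa$ and $\ell>0$, set
\[
J(r)\coloneqq\exp\int_0^r\kappa,\qquad \calL y\coloneqq y''+\kappa y'=J^{-1}(Jy')'.
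\]
With the boundary conditions
\begin{equation}\label{eq:model-bc}
y(0)=\eps y'(0),\qquad y'(\ell)=0,
\end{equation}
the operator $\calL$ is self-adjoint in $L^2((0,\ell),J\dd r)$. Let $\mu>0$ be the principal eigenvalue of $-\calL$, and let $\psi$ be its eigenfunction with $\psi(\ell)=1$. Then $\psi>0$ on $(0,\ell]$ and
\begin{equation}\label{eq:psi}
J(r)\psi'(r)=\mu\int_r^\ell J\psi>0\qquad\text{for }0\le r<\ell .
\end{equation}
We write $\calT(s)\coloneqq\e^{s(\calL+c)}$. This semigroup preserves positivity. Finally, let $H$ solve
\[
H''+\kappa H'+cH=0,\qquad H(\ell)=1,\quad H'(\ell)=0,
\]
and put $h_0\coloneqq H(0)-\eps H'(0)$. For $0\le c<\mu$, Lemma~\ref{lem:H} below shows that $h_0>0$, and we define
\begin{equation}\label{eq:Gamma}
Y\coloneqq\frac H{h_0},\qquad \Gamma\coloneqq\int_0^\ell Y^2J\dd r,\qquad q(s)\coloneqq(\calT(s)Y)'(0)\quad\text{for }s>0.
\end{equation}
Thus $Y$ is the steady state of $\dot y=\calL y+cy$ with unit input at $r=0$ and no flux at $r=\ell$, and $\sqrt\Gamma$ is the corresponding steady-state gain.

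\subsection{Problem statements}

The first problem asks for a valid gain, and the second for its accuracy.

\begin{problem}\label{prob:upper}
Let $\Omega$ be a bounded Lipschitz domain and $\eps\ge0$. Assume that
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\kappa$ is a curvature bound for $\Omega$,
\item\label{A2} the length $\ell$ is such that $\mu\le\omega$, and
\item\label{A3} $0\le c<\mu$.
\end{enumerate}
Bound $\gamma_*$ in terms of the comparison system alone.
\end{problem}

For $\kappa\ge0$, the eigenvalue $\mu$ passes continuously from $\infty$ to $0$ as $\ell$ runs through $(0,\infty)$. Hence any number in $(c,\omega]$ can then serve as $\mu$. We stress that $\ell$ may be much smaller than the inradius of $\Omega$.

\begin{problem}\label{prob:lower}
Let $\Omega$ be bounded and convex, and let $\eps=c=0$. Decide whether $\omega$ determines $\gamma_*$ up to a factor that depends neither on $\Omega$ nor on $d$.
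\end{problem}

\section{Estimation of the ISS gain by a one-dimensional system}\label{sec:upper}

Throughout this section we assume \ref{A1}--\ref{A3}. To estimate $\|x(t)\|^2$, we follow the weighted energy $\int_\Omega W(t-\tau,\delta)\,x(\tau)^2\dd\xi$ for $0\le\tau\le t$. The weight $W$ is built from the comparison system and does not depend on $\delta$ in the region $\{\delta>\ell\}$. There, its decay has to be supplied by the eigenvalue. We therefore
\begin{enumerate}
\item compare $H$ and certain orbits of $\calT$ with $\psi$ (Lemmas~\ref{lem:H} and~\ref{lem:cone}),
\item use this to split the weight into two parts (Lemma~\ref{lem:split}), and
\item estimate one part by \ref{A1} and the other by \ref{A2} (Lemma~\ref{lem:dissipation}).
\end{enumerate}

\begin{lemma}\label{lem:H}
On $[0,\ell]$ we have $H\ge\psi$, $H'\ge\frac c\mu\psi'\ge0$, and $H\ge h_0>0$. Moreover, $q\ge0$ and $\int_0^\infty q(s)\dd s=\Gamma$.
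\end{lemma}

\begin{proof}
The differential equations for $H$ and $\psi$ give
\begin{equation}\label{eq:lagrange}
J(H\psi'-H'\psi)(r)=(\mu-c)\int_r^\ell JH\psi .
\end{equation}
Let $(r_0,\ell]$ be the largest subinterval of $(0,\ell]$ of this form on which $H>0$. There $\psi/H$ increases to $1$, so $H\ge\psi$. Since $\psi>0$ on $(0,\ell]$, this forces $r_0=0$. At $r=0$, the left-hand side of \eqref{eq:lagrange} equals $\psi'(0)h_0$, so $h_0>0$. By \eqref{eq:psi}, $JH'=c\int_r^\ell JH\ge\frac c\mu J\psi'$. Hence $H\ge H(0)\ge h_0$.

A nonnegative $C^1$ function satisfying \eqref{eq:model-bc} has a nonnegative derivative at $0$, so $q\ge0$. Since $Y(0)-\eps Y'(0)=1$, integration by parts gives
\[
\frac{\mathrm d}{\mathrm ds}\int_0^\ell(\calT(s)Y)\,YJ\dd r=-q(s).
\]
Integrating over $s\in(0,\infty)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $g\in C^\infty([0,\ell])$ be nonincreasing, constant near $0$, and zero near $\ell$. Then $F(s,\cdot)\coloneqq\calT(s)(g\psi)$ is smooth on $[0,\infty)\times[0,\ell]$, all its derivatives decay exponentially in $s$, and
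\[
F(s,r)\ge F(s,\ell)\psi(r)\ge0 .
\]
\end{lemma}

\begin{proof}
The function $g\psi$ is a multiple of $\psi$ near $0$ and vanishes near $\ell$. It thus lies in the domain of every power of $\calL$, which gives smoothness and decay. Also $F\ge0$, because $g\psi\ge0$.

Consider $Z\coloneqq J(F'\psi-F\psi')=J\psi^2(F/\psi)'$. Both $F$ and $\psi$ satisfy \eqref{eq:model-bc}, so $Z$ vanishes for $r\in\{0,\ell\}$. Further, $Z(0,\cdot)=J\psi^2g'\le0$. We have $Z'=J\psi\,(\partial_sF+(\mu-c)F)$, and therefore
\[
\partial_sZ=J\psi^2\Big(\frac{Z'}{J\psi^2}\Big)'-(\mu-c)Z\qquad\text{for }0<r<\ell .
\]
A positive maximum of $Z$ on $[0,T]\times[0,\ell]$ would be attained at a point with $s>0$ and $0<r<\ell$. At that point the left-hand side is nonnegative, while the right-hand side equals $Z''-(\mu-c)Z<0$. Hence $Z\le0$, and $F/\psi$ is nonincreasing in $r$.
\end{proof}

\begin{lemma}\label{lem:split}
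For each $\eta\in(0,\ell)$ there is a smooth function $\rho\ge0$ on $[0,\infty)\times[0,\ell]$ with $\rho(s,\cdot)=\calT(s)\rho(0,\cdot)$ and with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\rho(0,\cdot)\le H$, with equality on $[\eta,\ell]$.
\item The functions
\begin{equation}\label{eq:aP}
a(s)\coloneqq\frac{2c\rho(s,\ell)-\partial_s\rho(s,\ell)}{2\mu},\qquad P(s,r)\coloneqq H(r)\rho(s,r)-a(s)\psi(r)^2
\end{equation}
satisfy $a\ge0$, $P\ge0$, and $P'\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $g\not\equiv0$ as in Lemma~\ref{lem:cone} with $g=0$ on $[\eta,\ell]$, and put $\rho(s,\cdot)\coloneqq\int_s^\infty F(t,\cdot)\dd t$. Then $\rho\ge0$ satisfies \eqref{eq:model-bc} and $\partial_s\rho=(\calL+c)\rho=-F$. At $s=0$ we obtain
\[
J(\rho'H-\rho H')(r)=\int_r^\ell JHg\psi .
\]
So $\rho(0,\cdot)/H$ is nondecreasing, and it equals a positive constant on $[\eta,\ell]$. Rescaling $g$ gives (i).

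For (ii), fix $s$ and let $f\coloneqq-\calL\rho=F+c\rho$. Then
\begin{equation}\label{eq:a}
2\mu a=c\rho(\ell)+f(\ell)\ge0 .
\end{equation}
Lemma~\ref{lem:cone}, integrated in time, gives $\rho\ge\rho(\ell)\psi$, and hence also $f\ge f(\ell)\psi$. By \eqref{eq:psi},
\[
J\rho'=\int_r^\ell Jf\ge\frac{f(\ell)}\mu J\psi' .
\]
Combining these bounds with Lemma~\ref{lem:H} and \eqref{eq:a}, we find
\[
(H\rho)'=H'\rho+H\rho'\ge\frac{c\rho(\ell)}\mu\psi'\psi+\frac{f(\ell)}\mu\psi\psi'=a(\psi^2)' .
\]
Thus $P'\ge0$. At $r=0$ we have both $\rho(0)=\eps\rho'(0)\ge f(\ell)\psi(0)/\mu$ and $\rho(0)\ge\rho(\ell)\psi(0)\ge c\rho(\ell)\psi(0)/\mu$. Averaging gives $\rho(0)\ge a\psi(0)$. Since $H(0)\ge\psi(0)$, we conclude that $P(0)\ge0$, and so $P\ge0$.
\end{proof}

From now on, $\rho$, $H$, $\psi$, and $P$ are extended to $r>\ell$ by their values at $r=\ell$. Their first derivatives vanish at $\ell$, so the extensions are $C^1$.

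\begin{lemma}\label{lem:dissipation}
Let $\rho$ be as in Lemma~\ref{lem:split}, $W\coloneqq\rho/H$, and $\vartheta\coloneqq h_0/H(0)\in(0,1]$. For all $s\ge0$ and $v\in H^1(\Omega)$,
\[
-2\int_\Omega\nabla v\cdot\nabla(Wv)\dd\xi\le\int_\Omega(\partial_sW-2cW)v^2\dd\xi+(2-\vartheta)\frac{\rho'(s,0)}{H(0)}\|v\|_U^2 .
\]
\end{lemma}

\begin{proof}
Fix $s$. Put $b\coloneqq H'/H$, $\sigma\coloneqq P/H^2$, and $\chi\coloneqq\psi/H$, so that
\[
W=\sigma+a\chi^2 .
\]
For a function $w$ of $r$, define the linear expressions
\[
m_w\coloneqq w'+2bw=\frac{(H^2w)'}{H^2},\qquad \calM w\coloneqq m_w'+\kappa m_w+2b^2w .
\]
On $(0,\ell)$ we have $b'+b^2+\kappa b=-c$. From $m_W=(\rho'+b\rho)/H$ and $m_{\chi^2}=2\chi(\chi'+b\chi)$ we compute, on $(0,\ell)$,
\begin{align}
\calM W&=\frac{\calL\rho-c\rho}H=\partial_sW-2cW,\label{eq:MW}\\
\calM(\chi^2)&=2\chi'^2+2\chi\frac{\calL(H\chi)}{H}=2\chi'^2-2\mu\chi^2.\label{eq:Mchi}
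\end{align}

\textbf{Step 1: The part controlled by the curvature.}
Expanding $|\nabla v-bv\nabla\delta|^2\ge0$ gives $|\nabla v|^2\ge b\,\nabla\delta\cdot\nabla(v^2)-b^2v^2$. Since $\sigma\ge0$,
\[
-2\nabla v\cdot\nabla(\sigma v)=-2\sigma|\nabla v|^2-\sigma'\,\nabla\delta\cdot\nabla(v^2)\le-m_\sigma\nabla\delta\cdot\nabla(v^2)+2b^2\sigma v^2 .
\]
By Lemma~\ref{lem:split}, $m_\sigma=P'/H^2\ge0$. Both $m_\sigma$ and $b$ vanish for $r\ge\ell$. Lemma~\ref{lem:green} therefore yields
\begin{equation}\label{eq:part1}
-2\int_\Omega\nabla v\cdot\nabla(\sigma v)\dd\xi\le\int_{\{\delta<\ell\}}(\calM\sigma)v^2\dd\xi+m_\sigma(0)\|v\|_U^2 .
\end{equation}

\textbf{Step 2: The part controlled by the eigenvalue.}
We have $\nabla v\cdot\nabla(\chi^2v)=|\nabla(\chi v)|^2-\chi'^2v^2$. If $\eps=0$, then $\chi(0)=0$, so $\chi(\delta)v\in V$ and $m_{\chi^2}(0)=0$. If $\eps>0$, then $m_{\chi^2}(0)=2\psi(0)\psi'(0)/H(0)^2=2\eps^{-1}\chi(0)^2$. In both cases, \eqref{eq:omega} and \ref{A2} give
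\[
-2\|\nabla(\chi v)\|^2\le-2\mu\|\chi v\|^2+m_{\chi^2}(0)\|v\|_U^2 .
\]
Using \eqref{eq:Mchi} and $\chi=1$ for $r\ge\ell$, we obtain
\begin{equation}\label{eq:part2}
-2\int_\Omega\nabla v\cdot\nabla(\chi^2v)\dd\xi\le\int_{\{\delta<\ell\}}\calM(\chi^2)v^2\dd\xi-2\mu\int_{\{\delta>\ell\}}v^2\dd\xi+m_{\chi^2}(0)\|v\|_U^2 .
\end{equation}

\textbf{Step 3: Summation.}
Multiply \eqref{eq:part2} by $a\ge0$ and add \eqref{eq:part1}. On $\{\delta<\ell\}$, the coefficient of $v^2$ is $\calM W$, which equals $\partial_sW-2cW$ by \eqref{eq:MW}. On $\{\delta>\ell\}$ it is $-2\mu a$, which equals $\partial_sW-2cW$ by \eqref{eq:aP}. Since $\rho(s,0)=\eps\rho'(s,0)$, the coefficient of $\|v\|_U^2$ is
\[
m_W(0)=(1+\eps b(0))\frac{\rho'(s,0)}{H(0)}=(2-\vartheta)\frac{\rho'(s,0)}{H(0)} .\qedhere
\]
\end{proof}

We can now solve Problem~\ref{prob:upper}.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a bounded Lipschitz domain and $\eps\ge0$. Assume \ref{A1}--\ref{A3}, and define $q$ and $\Gamma$ by \eqref{eq:Gamma}. If $p$ is bounded and $p\le c$, then every weak solution of $\dot x=\Delta x+px$ with input $u$ and $x(0)=0$ satisfies
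\begin{equation}\label{eq:main}
\|x(t)\|_X^2\le\int_0^tq(t-\tau)\|u(\tau)\|_U^2\dd\tau .
\end{equation}
For every $u\in L^\infty(0,t;U)$, the mild solution $x(t;0,u)$ of \eqref{eq:bcs} lies in $X$ and satisfies \eqref{eq:main} as well. In particular,
\[
\gamma_*^2\le\Gamma .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: The weighted energy.}
Fix $\eta\in(0,\ell)$ and let $E(\tau)\coloneqq\int_\Omega W(t-\tau,\delta)x(\tau)^2\dd\xi$. Write $s=t-\tau$. We apply \eqref{eq:energy} and Lemma~\ref{lem:dissipation}. The remaining volume term is $2\int_\Omega(p-c)Wx^2\dd\xi\le0$. If $\eps>0$, then $\eps^{-1}W(s,0)=\rho'(s,0)/H(0)\ge0$, and so
\begin{align*}
\dot E&\le\frac{\rho'(s,0)}{H(0)}\Big((2-\vartheta)\|x\|_U^2+2\langle u-x,x\rangle_U\Big)\\
&=\frac{\rho'(s,0)}{H(0)}\Big(2\langle u,x\rangle_U-\vartheta\|x\|_U^2\Big)\le\frac{\rho'(s,0)}{h_0}\|u\|_U^2 .
\end{align*}
If $\eps=0$, the last bound holds too, since then $\vartheta=1$ and $x=u$ on $\partial\Omega$.

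\textbf{Step 2: Removal of $\eta$.}
For $s>0$, the function $\calT(s)(H-\rho(0,\cdot))$ is nonnegative and satisfies \eqref{eq:model-bc}. Its derivative at $0$ is thus nonnegative, which means that $\rho'(s,0)\le h_0q(s)$. Moreover, $W\ge0$ and $W(0,r)=1$ for $r\ge\eta$. As $E(0)=0$, we obtain
\[
\int_{\{\delta\ge\eta\}}x(t)^2\dd\xi\le E(t)\le\int_0^tq(t-\tau)\|u(\tau)\|_U^2\dd\tau .
\]
Letting $\eta\downarrow0$ proves \eqref{eq:main}.

\textbf{Step 3: Bounded measurable inputs.}
Given $u\in L^\infty(0,t;U)$, choose regular inputs $u_n$ that are bounded in $L^\infty(0,t;U)$ and converge to $u$ in $U$ almost everywhere. Since $q$ is integrable, \eqref{eq:main} and dominated convergence show that $x(t;0,u_n)$ is a Cauchy sequence in $X$. It converges to $x(t;0,u)$ in $X_{-1}$, hence in $X$, and \eqref{eq:main} passes to the limit. Lemma~\ref{lem:H} now gives $\gamma_*^2\le\Gamma$.
\end{proof}

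\begin{corollary}\label{cor:sharp}
Fix $d\ge1$, $\eps\ge0$, and $0\le c<\mu$, and let $\ell\coloneqq\mu^{-1/2}\operatorname{arccot}(\eps\sqrt\mu)$. The supremum of $\gamma_*^2$ over all bounded mean convex Lipschitz domains in $\R^d$ with $\omega\ge\mu$ equals
\begin{equation}\label{eq:explicit}
\Gamma=\frac{\dfrac\ell2+\dfrac{\sin(2\sqrt c\,\ell)}{4\sqrt c}}{\big(\cos(\sqrt c\,\ell)-\eps\sqrt c\,\sin(\sqrt c\,\ell)\big)^2},
\end{equation}
read as $\Gamma=\ell$ for $c=0$. For $d=1$ it is attained by the interval of length $2\ell$.
\end{corollary}

\begin{proof}
For $\kappa=0$ we have $\psi(r)=\cos(\sqrt\mu(\ell-r))$ and $H(r)=\cos(\sqrt c(\ell-r))$. This gives the values of $\ell$ and $\Gamma$, and Theorem~\ref{thm:main} gives $\gamma_*^2\le\Gamma$. The interval $(0,2\ell)$ has $\omega=\mu$, and its steady state $Y(\delta)$ shows that $\gamma_0^2\ge\Gamma$.

For $d\ge2$, let $\theta_N$ be the principal eigenfunction of $(0,N)^{d-1}$ with the same $\eps$, and let $\lambda_N$ be its eigenvalue. The box $(0,2\ell)\times(0,N)^{d-1}$ has $\omega=\mu+\lambda_N$. Define $Y_N$ like $Y$, with $c-\lambda_N$ in place of $c$. Take the input that equals $\theta_N$ on the faces $\xi_1\in\{0,2\ell\}$ and vanishes on the others. Its steady state is $Y_N(\min\{\xi_1,2\ell-\xi_1\})\,\theta_N(\xi_2,\dots,\xi_d)$. Hence $\gamma_*^2\ge\gamma_0^2\ge\int_0^\ell Y_N^2\dd r$, and this tends to $\Gamma$ as $N\to\infty$ because $\lambda_N\to0$.
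\end{proof}

For the Dirichlet heat equation on a mean convex domain, the choice $\mu=\omega$ and a Fourier expansion give
\begin{equation}\label{eq:dirichlet}
q(s)=\frac{4\sqrt\omega}\pi\sum_{n=0}^\infty\e^{-(2n+1)^2\omega s},\qquad \gamma_*^2\le\frac\pi{2\sqrt\omega}.
\end{equation}

\begin{corollary}\label{cor:semilinear}
Assume \ref{A1}--\ref{A3}, and let $f\in C^1(\R)$ satisfy $f'\le c$. Let $x$ and $\hat x$ be bounded weak solutions of $\dot x=\Delta x+f(x)$ with input $g$ and of $\dot{\hat x}=\Delta\hat x+f(\hat x)+R$ with input $g+u$. Then $e\coloneqq\hat x-x$ satisfies
\[
\|e(t)\|\le\e^{-(\omega-c)t}\|e(0)\|+\int_0^t\e^{-(\omega-c)(t-\tau)}\|R(\tau)\|\dd\tau+\sqrt\Gamma\,\|u\|_{L^\infty(0,t;U)} .
\]
\end{corollary}

\begin{proof}
The error solves $\dot e=\Delta e+pe+R$ with input $u$, where $p\coloneqq\int_0^1f'(x+\theta e)\dd\theta\le c$ is bounded. Let $e_1$ solve this linear equation with initial value $e(0)$ and input $0$. The standard energy estimate and \eqref{eq:omega} bound $\|e_1(t)\|$ by the first two terms. Theorem~\ref{thm:main} applies to $e-e_1$.
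\end{proof}

\section{Two-sided estimation of the ISS gain for convex domains}\label{sec:lower}

In this section, $\Omega$ is bounded and convex, and $\eps=c=0$. To solve Problem~\ref{prob:lower}, we need an input that nearly attains \eqref{eq:dirichlet}. The input $u\equiv1$ only gives $\gamma_0^2\ge|\Omega|/|\partial\Omega|$. On the unit cube this is $1/(2d)$, while the upper bound is $1/(2\sqrt d)$. We use instead the trace of a translated eigenfunction. Translates of eigenfunctions were used for a different purpose by Lieb \cite{Lie83}.

Let $\varphi\ge0$ be the principal Dirichlet eigenfunction, extended by zero. It is continuous and belongs to $H^1(\R^d)$. By the theorem of Brascamp and Lieb \cite{BraL76}, it is log-concave. Moreover,
\begin{equation}\label{eq:subsolution}
\int_{\R^d}\nabla\varphi\cdot\nabla z\dd\xi\le\omega\int_{\R^d}\varphi z\dd\xi\qquad\text{for all }0\le z\in H^1(\R^d).
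\end{equation}
For bounded $z$, this follows by testing the eigenvalue equation with $z\min\{\varphi/\eta,1\}$ and letting $\eta\downarrow0$. The general case follows by truncation.

\begin{lemma}\label{lem:translate}
For every $k>0$ there is a translate of $\varphi$ whose restriction $w$ to $\overline\Omega$ is nonzero and satisfies
\[
\|w\|_U^2=k\|w\|^2,\qquad \int_{\{\delta>r\}}w^2\dd\xi\le\e^{-kr}\|w\|^2\quad\text{for all }r\ge0 .
\]
\end{lemma}

\begin{proof}
Let $w_\tau(\xi)\coloneqq\varphi(\xi_1+\tau,\xi_2,\dots,\xi_d)$ and $N(\tau)\coloneqq\|w_\tau\|^2$. Since $\Omega$ is bounded, $N$ has a first positive zero $\tau_*$. The ratio $k(\tau)\coloneqq\|w_\tau\|_U^2/N(\tau)$ is continuous on $[0,\tau_*)$, and $k(0)=0$. By the divergence theorem,
\[
\frac{\mathrm dN}{\mathrm d\tau}=\int_{\partial\Omega}w_\tau^2\,\nu_1\dd S\ge-k(\tau)N(\tau).
\]
As $N(\tau_*)=0$, the ratio is unbounded. It therefore takes the value $k$ at some $\tau$, and we put $w\coloneqq w_\tau$.

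Since $\delta$ is concave, the set $\{(\xi,r)\in\Omega\times[0,\infty):\delta(\xi)>r\}$ is convex. Marginals of log-concave functions are log-concave \cite{Pre73}, so $M(r)\coloneqq\int_{\{\delta>r\}}w^2\dd\xi$ is log-concave on $[0,\infty)$. By \eqref{eq:minkowski}, its right derivative at $0$ is $-\|w\|_U^2=-kM(0)$. Hence $M(r)\le\e^{-kr}M(0)$.
\end{proof}

\begin{lemma}\label{lem:hardy}
Let $w$ be as in Lemma~\ref{lem:translate}, and let $z\in H_0^1(\Omega)$ solve $-\Delta z=w$. Then $\langle w,z\rangle\le4k^{-2}\|w\|^2$.
\end{lemma}

\begin{proof}
Let $\theta(r)\coloneqq1-\e^{-kr/2}$ and $m\coloneqq\theta'/\theta\ge0$. For $v\in C_c^\infty(\Omega)$, Lemma~\ref{lem:green} applies with $\kappa=0$, because the values of $m$ near $0$ do not enter. It gives the Hardy inequality
\[
\|\nabla v\|^2\ge\int_\Omega\big(m\,\nabla\delta\cdot\nabla(v^2)-m^2v^2\big)\dd\xi\ge-\int_\Omega(m'+m^2)v^2\dd\xi=\frac{k^2}4\int_\Omega\frac{v^2}{\e^{k\delta/2}-1}\dd\xi .
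\]
By Fatou's lemma, the inequality between the outer terms holds for $v=z$. Next, Lemma~\ref{lem:translate} gives
\[
\int_\Omega(\e^{k\delta/2}-1)w^2\dd\xi=\int_0^\infty\frac k2\,\e^{kr/2}\int_{\{\delta>r\}}w^2\dd\xi\dd r\le\|w\|^2 .
\]
The Cauchy--Schwarz inequality now yields $\langle w,z\rangle^2\le4k^{-2}\|w\|^2\|\nabla z\|^2$. Since $\|\nabla z\|^2=\langle w,z\rangle$, the claim follows.
\end{proof}

Together with Section~\ref{sec:upper}, these lemmas answer Problem~\ref{prob:lower} affirmatively.

\begin{theorem}\label{thm:two-sided}
Let $d\ge1$, let $\Omega\subseteq\R^d$ be a bounded convex domain, and let $\eps=c=0$. Then
\[
\frac1{7\sqrt\omega}\le\gamma_0^2\le\gamma_*^2\le\frac\pi{2\sqrt\omega}.
\]
In particular, $\gamma_*\le3.32\,\gamma_0$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:dirichlet}. For the lower bound, take $w$ and $z$ as above with $k\coloneqq\sqrt{20\omega}$, and let $h\coloneqq\Dz(w|_{\partial\Omega})$. Then $w-h\in H_0^1(\Omega)$, the function $h$ is harmonic, and $z\ge0$. The translated form of \eqref{eq:subsolution} and Lemma~\ref{lem:hardy} give
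\[
\langle w-h,w\rangle=\langle\nabla(w-h),\nabla z\rangle=\langle\nabla w,\nabla z\rangle\le\omega\langle w,z\rangle\le\tfrac15\|w\|^2 .
\]
Thus $\|h\|\ge\frac45\|w\|$, and
\[
\gamma_0^2\ge\frac{\|h\|^2}{\|w\|_U^2}\ge\frac{16}{25k}=\frac8{25\sqrt{5\omega}}>\frac1{7\sqrt\omega}.
\]
Finally, $\sqrt{7\pi/2}<3.32$.
\end{proof}

\begin{remark}
In low dimensions, classical results give a better lower bound. A convex domain of inradius $R_\Omega$ satisfies $|\Omega|/|\partial\Omega|\ge R_\Omega/d$ and, by the Hersch--Protter inequality \cite{Pro81}, $R_\Omega\ge\pi/(2\sqrt\omega)$. Hence \eqref{eq:dirichlet} overestimates $\gamma_*$ by at most the factor $\sqrt d$.
\end{remark}

\begin{remark}\label{rem:square}
For $\Omega=(0,\pi)^2$ we have $\gamma_0<\gamma_*$. Indeed, $\Dz$ is compact and preserves positivity, so it attains its norm at a unit vector $g\ge0$. Put $y\coloneqq\Dz g/\gamma_0$ and $j(s)\coloneqq\calB^*\calS(s)y=-\partial_\nu\calS(s)y$. Then $\int_0^\infty j\dd s=\Dz^*y=\gamma_0g$, and duality gives $\int_0^\infty\|j\|_U\dd s\le\gamma_*$.

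If $\gamma_*=\gamma_0$, equality in the triangle inequality makes every $j(s)$ a multiple of $g$. Letting $s\to\infty$ shows that $g$ is a multiple of $\partial_\nu\varphi$. Thus $y$ is a multiple of $C(\xi_1)\sin\xi_2+C(\xi_2)\sin\xi_1$, where $C(r)\coloneqq\cosh(r-\pi/2)$. But $\int_0^\pi C(r)\sin3r\dd r\ne0$. So on the side $\xi_2=0$, the function $j(s)$ has a nonzero $\sin3\xi_1$ coefficient and $g$ has none, a contradiction.
\end{remark}

\section{Examples: Dirichlet controlled heat and Allen--Cahn equations}\label{sec:examples}

In this section $\eps=0$, and $c=0$ unless stated otherwise.

\subsection{A guaranteed gain from one discretization}
Let $\Omega\subseteq\R^2$ be convex and contained in a polygon $\Pi$. Triangulate $\Pi$ with maximal edge length $h$, and let $\omega_h$ be the smallest Crouzeix--Raviart eigenvalue of the Dirichlet Laplacian. Liu \cite{Liu15} proved that the principal eigenvalue of $\Pi$ is at least $\omega_h/(1+(0.1893h)^2\omega_h)$. By domain monotonicity, so is $\omega$. Hence, on every mesh,
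\[
\gamma_*^2\le\frac\pi2\sqrt{\omega_h^{-1}+(0.1893\,h)^2}.
\]
No limit is taken, and the control operator is never discretized.

\subsection{Intervals, cubes, and balls}
For $\Omega=(0,1)$, with the Euclidean norm on $U=\R^2$, Corollary~\ref{cor:sharp} gives $\gamma_*=1/\sqrt2\approx0.7071$. For this system, \cite[Sec.~5]{HilU26} computes the gain $0.8989$ and quotes the analytical value $\sqrt{2/3}\approx0.8165$.

For the cube $(0,1)^d$ we have $\omega=d\pi^2$, so
\[
\frac1{7\pi\sqrt d}\le\gamma_*^2\le\frac1{2\sqrt d}.
\]
The optimal gain thus decays like $d^{-1/4}$, although the inradius and the width do not change.

For the unit ball with $d\ge2$, the constant $\kappa=-(d-1)$ is a curvature bound. The test function $\e^{(d-1)r/2}\sin(\pi r/\ell)$ gives $\mu\le(d-1)^2/4+\pi^2/\ell^2$, and Cheeger's inequality gives $\omega\ge d^2/4$. So \ref{A2} holds for large $\ell$, and
\[
\frac1d=\frac{|\Omega|}{|\partial\Omega|}\le\gamma_*^2\le\int_0^\ell\e^{-(d-1)r}\dd r\le\frac1{d-1}.
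\]
Here $\sqrt\omega$ is the first positive zero of the Bessel function of order $d/2-1$, which is asymptotic to $d/2$. Hence $\gamma_*^2\sqrt\omega\to1/2$, and the constant $1/7$ in \eqref{eq:law} cannot be replaced by a number larger than $1/2$.

\subsection{The Allen--Cahn equation}
Let $\Omega=(0,1)^2$ and $f(x)=10(x-x^3)$. Then $c=10$, $\omega=2\pi^2$, and $\ell=1/\sqrt8$. Formula \eqref{eq:explicit} shows that Corollary~\ref{cor:semilinear} holds with $\sqrt\Gamma<1.12$.

\subsection{Domains with holes}
Let $\Omega\subseteq\R^3$ satisfy the exterior ball condition with radius $R_0$, and let $0<\mu\le\omega$. With $\kappa$ from \eqref{eq:exterior}, we have $J(r)=(1+r/R_0)^2$, and $\psi$ is a multiple of $\sin(\sqrt\mu\,r)/(R_0+r)$. Theorem~\ref{thm:main} gives
\[
\gamma_*^2\le\frac{(R_0+\ell)^3-R_0^3}{3R_0^2},
\]
where $\ell$ is the smallest positive root of $\tan(\sqrt\mu\,\ell)=\sqrt\mu\,(R_0+\ell)$.

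Some geometric hypothesis is necessary. On the planar annulus $\{R_0<|\xi|<1\}$, the harmonic function $h=\log|\xi|$ satisfies $\|h\|_U^2=2\pi R_0\log^2R_0\to0$ and $\|h\|^2\to\pi/2$ as $R_0\to0$. So $\gamma_*\to\infty$, while $\omega$ stays above the principal eigenvalue of the unit disk.

\section{Discussion}\label{sec:discussion}

Among mean convex domains with a given lower bound on the principal eigenvalue, the worst ISS gain of \eqref{eq:bcs} is that of an interval. This holds for Dirichlet and Robin inputs and for every nonnegative reaction rate below that bound. For these systems, the only task left to a finite-dimensional approximation is to bound one eigenvalue from below. For the Dirichlet heat equation on convex domains, the gain obtained from the exact eigenvalue is within a universal factor of the optimum.

The results have three limitations. First, the comparison uses the scalar second-order structure of the equation, so it does not replace the abstract framework of \cite{HilU26}. Second, reentrant corners admit no curvature bound and are not covered, and sharpness is proved only for $\kappa=0$. Third, the two-sided estimate is proved only for convex domains with $\eps=c=0$.

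Two questions seem natural. One is whether $1/7$ in \eqref{eq:law} can be replaced by $1/2$, which would make high-dimensional balls asymptotically extremal. The other is whether a weight that resolves the corner singularities leads to a comparison system for nonconvex polyhedra.

\end{document}
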